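# Gain scheduling is worst-case optimal among continuous controllers for discrete-time systems with two unmatched nonlinear directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems $x_{t+1}=A(x_t)x_t+B(x_t)u_t$ whose coefficients range over compact convex sets, with $B$ of full column rank. Gain scheduling treats the coefficients as arbitrary signals and discards their dependence on the state. We show that, in the worst case, a continuous controller gains nothing from knowing this dependence. Suppose that the set of state matrices contains a norm ball, however small, acting in two directions outside the range of each $B$. Then there is a smooth plant on which no continuous controller achieves a global decay rate below the one guaranteed by gain scheduling. The controller may know the plant exactly, vary with time and have unbounded memory. The bound extends to cascades of convex programs with regular solution maps, provided that every choice of optimizers must work. The proof places adversarial dynamics on finite stages of Antoine's necklace. The dimension condition cannot be dropped: for a constant input matrix and one unactuated state, stabilizability of the frozen pairs already yields a continuous, globally stabilizing controller.

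## I. Introduction

Many nonlinear controllers are computed online from a linear-like model
$$x_{t+1}=A(x_t)x_t+B(x_t)u_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m. \tag{1}$$
At each step the coefficients are frozen, and a Riccati equation or a semidefinite program (SDP) is solved [1], [2]. In the recent scheme of Dai [1], consecutive SDPs are coupled so that their solutions form a Lyapunov function along the trajectory.

Two kinds of hypotheses appear in such designs. The first is that every frozen pair $(A(x),B(x))$ is stabilizable, which makes the uncoupled programs solvable. The second is a robust condition meant to secure feasibility for all time. In [1, Prop. 5] it is a linear matrix inequality (LMI) that treats the known nonlinear part of $A(x)$ as a norm-bounded uncertainty.

The second kind of hypothesis is generally regarded as conservative [3], because the designer can predict how the coefficients will change. One therefore expects that a better online program, with memory or look-ahead, would work under weaker bounds on the coefficients. This paper asks how weak those bounds can be.

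*Related work.* Predictive schemes that refreeze the coefficients along a planned trajectory exploit this knowledge [4], [5]. The contraction result in [5] holds near the origin. Frozen controllability and nonlinear controllability are known to differ [6].

When the coefficients are exogenous signals, converse theorems characterize stability and stabilizability by common norms [7]–[9]. For switched systems, recent work gives a complete LMI hierarchy and shows that controller memory is unnecessary [10], [11]. These results let an adversary choose the future coefficients. They do not apply when one plant (1) is fixed first and the controller is then designed for it.

Topological obstructions to continuous static feedback are classical [12], [13], and they also occur in discrete time [14]. Time variation removes some of them [15], [16]. The obstruction found here survives both time variation and memory. Its geometric ingredient is due to Antoine [17] and Blankinship [18]. The technique of following a disc with holes through nested linked tori comes from decomposition theory [19]. We know of no earlier use of these constructions in feedback stabilization.

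*Contribution.* The main result, Theorem 2, is a converse theorem for known nonlinear plants. It concerns compact convex coefficient sets with full-rank input matrices and a norm ball acting in two unmatched directions. If each plant in such a class can be globally geometrically stabilized by its own continuous controller, then one frozen quadratic program is always feasible and stabilizes them all. The optimal worst-case decay rates coincide. When the class is stabilizable in this sense, the worst-case quadratic costs also coincide asymptotically for large initial states (Theorem 3).

Theorem 1 gives the opposite answer for a constant input matrix with one unactuated state. There, frozen stabilizability suffices. Together, these results settle the question in every dimension when the input matrix is constant and the state matrices range over a convex body.

*Outline.* Section II states the problem. Section III treats one unactuated state, and Section IV treats two or more. Section V works out two examples, and Section VI concludes.

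## II. Preliminaries and problem statement

### A. Notation

We write $|x|$ for the Euclidean norm, $\|A\|$ for the induced norm, $A^\dagger$ for the pseudoinverse and $\mathbb D$ for the open unit disc in $\mathbb R^2$. Smooth means $C^\infty$. The Brouwer degree is denoted by $\deg(w,\Omega,q)$.

Throughout, $\mathcal A\subset\mathbb R^{n\times n}$ and $\mathcal B\subset\mathbb R^{n\times m}$ are nonempty and compact, and every $B\in\mathcal B$ has rank $m\ge1$. The orthogonal projector onto $\ker B^\top$ is $\Pi_B$.

### B. Gain scheduling

For a seminorm $V$ on $\mathbb R^n$, define the seminorms
$$V_B(x):=\inf_u V(x+Bu),\qquad \mathcal TV(x):=\sup_{A\in\mathcal A,\,B\in\mathcal B}V_B(Ax).$$
The *gain scheduling rate* is
$$\rho:=\inf\{\lambda>0:\ \mathcal TV\le\lambda V\text{ for some norm }V\}. \tag{2}$$
The associated controller solves, at the current state and the current pair,
$$\min_u\ |u|^2\quad\text{subject to}\quad V(Ax+Bu)\le\lambda V(x). \tag{3}$$
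This is a quadratic program when $V$ is polyhedral. The next proposition adapts standard arguments on extremal norms [8], [9], [20].

**Proposition 1.**

(a) For every $\lambda>\rho$ there is a polyhedral norm $V$ such that (3) has a unique solution for all $(x,A,B)\in\mathbb R^n\times\mathcal A\times\mathcal B$. This solution is continuous in $(x,A,B)$.

(b) If $\rho>0$, there is a nonzero seminorm $V\le|\cdot|$ with $\mathcal TV\ge\rho V$.

*Proof.* See Appendix A. ∎

### C. Topological tools

We use three classical results.

**Fact 1** (Hopf [21, Ch. 3]). Let $\Sigma\subset\mathbb R^2$ be a compact connected smooth surface with boundary. A continuous map from $\partial\Sigma$ to the circle extends continuously to $\Sigma$ if its total degree is zero.

**Fact 2** (Browder [22]). Let $\mathcal K$ be a closed Euclidean ball and let $F:[0,1]\times\mathcal K\to\mathcal K$ be continuous. Then $\{(s,k):F(s,k)=k\}$ has a connected subset meeting both $s=0$ and $s=1$.

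Call a set-valued map between Euclidean spaces *regular* if it is locally bounded, has a closed graph and has nonempty convex values.

**Fact 3** (Cellina [23, Sec. 1.12]). For every regular map and every $\varepsilon>0$, some continuous function has its graph within distance $\varepsilon$ of the graph of the map.

### D. Problem formulation

A *plant* is a system (1) with continuous maps $A:\mathbb R^n\to\mathcal A$ and $B:\mathbb R^n\to\mathcal B$.

**Definition 1.** A *continuous controller* is a sequence of continuous laws $u_t=\kappa_t(x_0,\dots,x_t)$.

A *convex controller* has the form $(u_t,\zeta_{t+1})\in\Gamma_t(x_t,\zeta_t)$, where $\zeta_0$ is fixed and each $\Gamma_t$ is a finite composition of regular maps. The dimension of the memory $\zeta_t$ may grow with $t$.

A controller *achieves the rate* $\mu>0$ if there is $M$ such that every closed-loop solution satisfies
$$|x_t|\le M\mu^t|x_0|,\qquad t\ge0. \tag{4}$$
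It *geometrically stabilizes* the plant if it achieves some rate $\mu<1$.

Controllers may depend on the entire functions $A(\cdot)$ and $B(\cdot)$. They may use another factorization, derivatives of the model, or predictions of any length.

Continuous functions are regular. So is the solution map of an SDP in inequality form that has continuous data, is strictly feasible, and has nonempty, locally bounded solution sets. A convex controller may solve any prescribed number of such programs per step. As in [1, Thm. 2], the guarantee must hold for every choice of optimizers.

Let $\rho_c$ be the infimum of all $\mu$ such that every plant has a continuous controller achieving the rate $\mu$. Let $\rho_0$ be the largest modulus of an uncontrollable eigenvalue of a pair in $\mathcal A\times\mathcal B$, with $\rho_0=0$ if there is none. The maximum exists by compactness, so $\rho_0<1$ says exactly that all frozen pairs are stabilizable. Constant plants and Proposition 1(a) give
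$$\rho_0\le\rho_c\le\rho. \tag{5}$$
The problem is to locate $\rho_c$ in this interval. For $m=n$ all three numbers are zero. We begin with $m=n-1$.

## III. Scalar unactuated state

**Theorem 1.** Let $\mathcal B=\{B\}$ and $m=n-1$. For every plant and every $\mu>\rho_0$, some continuous controller achieves the rate $\mu$. Hence $\rho_c=\rho_0$.

*Proof.* Choose coordinates $x=(z,v)\in\mathbb R\times\mathbb R^m$ in which $B=\operatorname{col}(0,I)$. Write the first row of $A$ as $(\alpha,\beta^\top)$. Then
$$z_{t+1}=\alpha(x_t)z_t+\beta(x_t)^\top v_t,$$
and $u_t$ assigns $v_{t+1}$ freely. A frozen pair has an uncontrollable eigenvalue exactly when $\beta=0$, and that eigenvalue is $\alpha$.

Fix $\theta\in(\rho_0,\mu)$ and put $k_*(\alpha,\beta):=-\alpha\beta/(|\beta|^2+\varepsilon)$. On the compact part of $\mathcal A$ where $|\alpha|\ge\theta$, the vector $\beta$ is bounded away from zero. Hence, for small $\varepsilon>0$,
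$$|\alpha+\beta^\top k_*|=\frac{|\alpha|\,\varepsilon}{|\beta|^2+\varepsilon}<\theta\quad\text{on }\mathcal A.$$

Let $\mathcal K$ be a closed ball containing all these values of $k_*$. If $v=kz$ with $k\in\mathcal K$, the successor of $z$ is $r(z,k)z$, where
$$r(z,k):=\alpha(z,kz)+\beta(z,kz)^\top k.$$
The function $r$ is continuous, and $|r|\le\bar r$ for some $\bar r\ge\theta$.

Call $k$ *good at* $z$ if $|r(z,k)|<\theta$. This is an open condition. It holds at every fixed point of $k\mapsto k_*(\alpha(z,kz),\beta(z,kz))$. A *plan* is a sequence in $\mathcal K^N$, applied successively from $z$. It is good if all its steps are good.

*Step 1: lifting paths.* Let $z(s)$, $s\in[0,1]$, be a path. By Fact 2, the relatively open set
$$\{(s,k)\in[0,1]\times\mathcal K:\ k\text{ is good at }z(s)\}$$
has a component meeting $s=0$ and $s=1$. This component is path connected. So there are a continuous $\varphi:[0,1]\to[0,1]$ fixing both endpoints and a path $k(s)$ that is good at $z(\varphi(s))$. The map $\varphi$ need not be monotone.

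Repeat this for the path of successors, reparametrizing the gains already chosen. For every $N$ we obtain such a map $\varphi$ and a path of good plans of length $N$ from $z(\varphi(s))$. In particular, good plans exist from every $z$.

*Step 2: joining plans.* We claim that any two good plans of length $N$ from $z$ are joined by a path of plans from $z$, each with at most one step that is not good. For $N=1$, use a segment.

For $N>1$, join the first entries by a segment $k_1(s)$. Apply Step 1, with length $N-1$, to the path $r(z,k_1(s))z$. This gives a path of plans in which only the first step can fail. Its two end plans are good and have the same first entries as the given plans. By induction, their tails can be joined to the given tails while the good first entries stay fixed. This proves the claim.

*Step 3: a continuous selection.* By openness, there is a locally finite partition of $\mathbb R$ into intervals $[b_j,b_{j+1}]$ with a plan $\mathbf k^j$ that is good throughout the $j$th interval. At $b_j$, join $\mathbf k^{j-1}$ to $\mathbf k^j$ by Step 2.

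Having at most one failing step is an open condition, and the joining path is compact. All its plans therefore keep this property for $z$ in a short interval to the right of $b_j$. Traverse the path as $z$ crosses that interval. The result is a continuous map $\mathbf k:\mathbb R\to\mathcal K^N$ such that $\mathbf k(z)$ has at most one failing step from $z$.

Choose $N$ with $\bar r\theta^{N-1}\le\mu^N$. At each time $t$ divisible by $N$, compute $z_{t+1}$ from $x_t$ and store $(k_1,\dots,k_N)=\mathbf k(z_{t+1})$. Use the next $N$ inputs to set $v_{t+i}=k_iz_{t+i}$. This controller is continuous and gives $|z_{t+N+1}|\le\mu^N|z_{t+1}|$. Since $\mathcal A$, $\mathcal K$ and $r$ are bounded, (4) follows. ∎

## IV. Higher-dimensional unactuated state

The preceding proof reparametrizes one-dimensional families of states. We now show that two-dimensional families can be trapped.

**Assumption 1.** The sets $\mathcal A$ and $\mathcal B$ are convex, and there are matrices $\bar A$ and $\Delta$ such that
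$$\{\bar A+\hat A:\ \hat A\hat A^\top\preceq\Delta\Delta^\top\}\subseteq\mathcal A,\qquad \operatorname{rank}[B\ \ \Delta]\ge m+2\quad\text{for all }B\in\mathcal B. \tag{6}$$

The ball in (6) is the one used in [1, Prop. 5]. If $m\le n-2$ and $\mathcal A$ has nonempty interior, then (6) holds with $\Delta$ a small multiple of the identity.

### A. Small gates that no disc can avoid

A *patch* is a continuous map on $\bar\Omega$, where $\Omega\subset\mathbb R^2$ is bounded and open. A patch $w:\bar\Omega\to\mathbb R^2$ *covers* the disc with center $q$ and radius $r$ if
$$|w-q|\ge r\ \text{ on }\partial\Omega\qquad\text{and}\qquad\deg(w,\Omega,q)\ne0.$$
Homotopy invariance and excision give two properties.

- **(P1)** If $|w'-w|\le\delta$, $|q'-q|\le\delta'$ and $\delta+\delta'<r$, then the patch $w'$ covers the disc with center $q'$ and radius $r-\delta-\delta'$.
- **(P2)** The patch $w$ still covers the disc when $\Omega$ is replaced by $\Omega\cap\{|w-q|<r\}$.

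We first build a chain in $\mathbb R^3$, with coordinates $(w_1,w_2,s)$. For even $j\in\mathbb Z$, let
$$\gamma_j(w,s):=\varepsilon_0^{-1}\Big(w_1,\ \ w_2^2+(s-j)^2-\tfrac9{16}\Big).$$
For odd $j$, exchange $w_1$ and $w_2$. The zero set $C_j$ of $\gamma_j$ is a circle of radius $3/4$ centered at $(0,0,j)$. These circles are disjoint, and consecutive ones are linked.

The chain is periodic. We can therefore fix $\varepsilon_0>0$ so small that the sets $S_j:=\{|\gamma_j|\le1\}$ are disjoint solid tori with
$$S_j\subset\{|w|<1,\ |s-j|<1\}. \tag{7}$$
The map $\gamma_j$ and the angle along $C_j$ identify $S_j$ with the product of $\bar{\mathbb D}$ and a circle.

The next statement is a degree version of the linking property behind Antoine's necklace [17], [19].

**Proposition 2.** Let $Y=(w,s):\bar\Omega\to\mathbb R^3$ be a patch such that $w$ covers $\mathbb D$. Then there are $j$ and an open set $\Omega'\subseteq\Omega$ such that $Y(\bar\Omega')\subseteq S_j$ and $\gamma_j\circ Y$ covers $\mathbb D$ on $\Omega'$.

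*Proof.* See Appendix B. ∎

A *gate* is a pair $(T,g)$, where $T\subseteq\mathbb R^n$ is closed, $g:\mathbb R^n\to\mathbb R^2$ is smooth, and $|g|\le1$ on $T$. A patch $X:\bar\Omega\to\mathbb R^n$ *passes* the gate if, for some open $\Omega'\subseteq\Omega$, we have $X(\bar\Omega')\subseteq T$ and $g\circ X$ covers $\mathbb D$ on $\Omega'$.

**Proposition 3.** Let $R>0$, and let $\pi_1,\pi_2,\ldots\in\mathbb R^{2\times n}$ have norm at most one. There is a family of gates with the following properties.

(a) Their sets $T$ are nonempty, compact, pairwise disjoint and locally finite. Each has diameter at most one and lies in $\{|x|\ge R\}$.

(b) A patch $X$ passes one of them whenever, for some $i$, we have $|X|\ge R+i$ on $\bar\Omega$ and $\pi_iX$ covers a disc of radius $7$.

*Proof.* See Appendix C. ∎

### B. Construction of the plant

The gates are small and disjoint, so each can carry its own coefficients. This lets a smooth plant imitate an arbitrary, possibly discontinuous, adversary.

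**Proposition 4.** Under Assumption 1 there are constants $R,c>0$ with the following property. Take any sequence $B_1,B_2,\ldots\in\mathcal B$ and any assignment $y\mapsto(A_y,i(y))\in\mathcal A\times\{1,2,\dots\}$ on $\mathbb R^n$. Then there is a smooth plant, linear near the origin, for which the following holds.

For every continuous controller and every $\bar x$ with $|\bar x|\ge R+8$, there are a closed-loop solution with $|x_0-\bar x|\le7$, a time $\tau\in\{1,2,\dots,\infty\}$ and points $y_t$ such that
$$|x_t-y_t|\le1,\qquad |x_{t+1}-A_{y_t}y_t-B_{i(y_t)}u_t|\le c\qquad(0\le t<\tau), \tag{8}$$
and
$$|x_\tau|<R+i(y_{\tau-1})\quad\text{if }\tau<\infty. \tag{9}$$

*Proof.* By (6) and compactness, the second largest singular value of $\Pi_B\Delta$ is at least some $\sigma\in(0,1]$ for all $B\in\mathcal B$. Let the rows of $\pi_i$ be two leading left singular vectors of $\Pi_{B_i}\Delta$, and put $G_i:=(\pi_i\Delta)^\dagger$. Then
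$$\pi_i\pi_i^\top=I,\qquad\pi_iB_i=0,\qquad\pi_i\Delta G_i=I,\qquad\|G_i\|\le1/\sigma. \tag{10}$$
Set $a:=\max_{A\in\mathcal A}\|A\|$ and $R:=4(7+a)/\sigma$, and take the gates of Proposition 3.

*The plant.* For each gate $(T,g)$, choose a base point $y\in T$. Put $i:=i(y)$ and $\eta:=R/|y|\le1$, and define
$$A_T(x):=(1-\eta)A_y+\eta\big(\bar A+\Delta\Theta(x)\big),\qquad \Theta(x):=\frac{\sigma|y|}{4|x|^2}\,G_i\,g(x)\,x^\top,\qquad B_T:=B_i.$$
The set where $|g|<2$ and $|x|>|y|/2$ is a neighborhood of $T$. On it, $\|\Theta(x)\|\le1$ and hence $A_T(x)\in\mathcal A$.

Choose smooth functions $\chi_T:\mathbb R^n\to[0,1]$, equal to one on $T$, with disjoint and locally finite supports inside these neighborhoods. Fix $\bar B\in\mathcal B$ and let
$$A(x):=\bar A+\sum_T\chi_T(x)\big(A_T(x)-\bar A\big),\qquad B(x):=\bar B+\sum_T\chi_T(x)(B_T-\bar B).$$
By convexity this is a plant. It is smooth, and it is linear for $|x|<R/2$.

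Write $A':=(1-\eta)A_y+\eta\bar A\in\mathcal A$. The successor of a state $x\in T$ is
$$x^+=A'x+(7+a)\Delta G_i\,g(x)+B_iu.$$
Since $|x-y|\le1$ and $|A'y-A_yy|\le2aR$, we get
$$|x^+-A_yy-B_iu|\le c:=a+2aR+(7+a)\|\Delta\|/\sigma. \tag{11}$$
By (10) we also have, whatever the input,
$$\big|\pi_ix^+-\pi_iA'y-(7+a)g(x)\big|\le a. \tag{12}$$

*The solution.* Fix a continuous controller. For $p\in\bar{\mathbb D}$, let $X_t(p)$ be the closed-loop state starting from $\bar x+7\pi_1^\top p$. Every $X_t$ is continuous. Put $\Omega_{-1}:=\mathbb D$ and $i_{-1}:=1$.

Suppose that $\pi_{i_{t-1}}X_t$ covers a disc of radius $7$ on $\Omega_{t-1}$. This is true for $t=0$. If $|X_t(p)|<R+i_{t-1}$ for some $p\in\bar\Omega_{t-1}$, select this $p$ and stop with $\tau=t$. That cannot happen at $t=0$.

Otherwise, Proposition 3 shows that $X_t$ passes a gate on some $\Omega_t\subseteq\Omega_{t-1}$. Let $y_t$ be the base point of this gate and put $i_t:=i(y_t)$. By (12) and (P1), the patch $\pi_{i_t}X_{t+1}$ covers a disc of radius $7$ on $\Omega_t$. The induction therefore continues.

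If it never stops, set $\tau=\infty$ and select $p$ in the intersection of the nested nonempty compact sets $\bar\Omega_t$. In both cases, $x_t=X_t(p)$ lies in the gate with base point $y_t$ for all $t<\tau$. Hence (8) follows from (11), and (9) holds by the stopping rule. ∎

### C. Decay rate and recursive feasibility

**Theorem 2.** Let Assumption 1 hold. There is a smooth plant, linear near the origin, on which no continuous controller and no convex controller achieves a rate $\mu<\rho$. If $\rho>1$, every such controller leaves an unbounded closed-loop solution on this plant.

Consequently $\rho_c=\rho$, and the following statements are equivalent.

1. Every smooth plant is geometrically stabilized by some continuous or convex controller, which may depend on the plant.
2. $\rho<1$.
3. For some $\lambda<1$ and some polyhedral norm $V$, the program (3) is feasible on all of $\mathbb R^n\times\mathcal A\times\mathcal B$, and so it geometrically stabilizes every plant.

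*Proof.* If $\rho=0$, the first assertion is vacuous. Assume $\rho>0$ and take $V$ from Proposition 1(b).

*The adversary.* Put $\hat V:=\sup_{B\in\mathcal B}V_B$, so that $\max_{A\in\mathcal A}\hat V(Ay)\ge\rho V(y)$. Every $V_B$ vanishes on $\ker\hat V$. For each $\varepsilon\in(0,1)$, the open sets $\{V_B>(1-\varepsilon)\hat V\}$ cover the unit sphere of $(\ker\hat V)^\perp$. Concatenating finite subcovers for $\varepsilon=1/2,1/3,\dots$ gives a sequence $B_i$ with
$$\max_{i\le j}V_{B_i}\ge(1-\varepsilon_j)\hat V,\qquad\varepsilon_j\to0.$$

Let $(A_y,i(y))$ maximize $V_{B_i}(Ay)$ over $A\in\mathcal A$ and $i\le1+\sqrt{V(y)}$. The maximum is at least $(\rho-o(1))V(y)$ as $V(y)\to\infty$. Take the plant of Proposition 4 for this assignment.

*Continuous controllers.* Fix $\lambda\in(0,\rho)$. Since $V\le|\cdot|$, the inequalities (8) give, for $t<\tau$,
$$|V(x_t)-V(y_t)|\le1,\qquad V(x_{t+1})\ge V_{B_{i(y_t)}}(A_{y_t}y_t)-c.$$
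So there is $R_\lambda\ge R+1$, independent of the controller, such that $t<\tau$ and $V(x_t)\ge R_\lambda$ imply
$$|x_{t+1}|\ge V(x_{t+1})\ge\lambda V(x_t)\ge R+1+\sqrt{V(x_t)+1}\ge R+i(y_t).$$
By (9), they also imply $t+1<\tau$.

Let $N\in\{1,2,\dots,\infty\}$, and suppose that $\lambda^t(V(\bar x)-7)\ge R_\lambda$ for all $0\le t<N$. Induction gives a closed-loop solution with
$$|x_0-\bar x|\le7,\qquad|x_t|\ge\lambda^t\big(V(\bar x)-7\big)\quad\text{for all integers }0\le t\le N. \tag{13}$$

*Convex controllers.* Replace every regular factor by a continuous $1/j$-approximation from Fact 3. This gives a continuous controller, and hence a solution satisfying (13), for each $j$.

The initial states lie in a compact ball. By local boundedness, the output of each factor at each time is bounded in $j$. A diagonal subsequence therefore converges. Since the graphs are closed, its limit is a solution under the convex controller. The limit also satisfies (13).

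*Conclusion.* Suppose that (4) holds with $\mu<\rho$. Choose $\lambda\in(\mu,\rho)$ and a unit vector $e$ with $V(e)>0$. Fix a finite $N$, take $\bar x=se$ in (13) and let $s\to\infty$. This yields $\lambda^NV(e)\le M\mu^N$, which fails for large $N$.

If $\rho>1$, take $\lambda\in(1,\rho)$, $N=\infty$ and $V(\bar x)\ge R_\lambda+7$. Then (13) gives an unbounded solution.

Together with (5), the first assertion gives $\rho_c=\rho$. It also gives 1 ⇒ 2. Proposition 1(a) gives 2 ⇒ 1 and 2 ⇒ 3, and definition (2) gives 3 ⇒ 2. ∎

**Corollary 1.** Let $\mathcal B=\{B\}$, and let $\mathcal A$ be convex with nonempty interior. Then
$$\rho_c=\begin{cases}\rho_0,&m\ge n-1,\\ \rho,&m\le n-2.\end{cases}$$
Every plant is geometrically stabilizable by a continuous controller if and only if this number is less than one.

*Proof.* For $m=n$, use $u=-B^{-1}A(x)x$. For $m=n-1$, apply Theorem 1, and note that $\rho_0\ge1$ gives an unstabilizable constant plant. For $m\le n-2$, apply Theorem 2. ∎

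*On recursive feasibility.* Consider an online scheme that is a continuous or convex controller, together with a test that uses only $\mathcal A$ and $\mathcal B$. Under Assumption 1, if the test certifies global feasibility and geometric stability, then (3) already succeeds for a suitable $V$. Memory, look-ahead and refactorization cannot enlarge the class of certified sets.

*On the scope.* The theorem is a worst-case statement. An individual plant may be much easier to control, and no bound is imposed on the derivatives of $A$ and $B$. Information such as slow variation or triangular dependence on the state can still help. The theorem does not assert that the bad initial states have positive measure.

### D. Quadratic performance

Consider the cost $\mathcal J:=\sum_{t\ge0}(|x_t|^2+|u_t|^2)$. Its gain scheduling value $J$ satisfies
$$J(x)=|x|^2+\max_{A\in\mathcal A,\,B\in\mathcal B}\ \min_u\big(|u|^2+J(Ax+Bu)\big). \tag{14}$$

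**Theorem 3.** Let Assumption 1 hold and let $\rho<1$. Then (14) has a solution $J$ that is the square of a norm, and the following hold.

(a) The minimizer in (14), evaluated at the current pair, is a continuous controller. It gives $\mathcal J\le J(x_0)$ on every plant.

(b) There is a smooth plant with the following property. For every $\varepsilon>0$ there is $r>0$ such that, for every continuous controller and every $|\bar x|\ge r$, some initial state with $|x_0-\bar x|\le7$ has $\mathcal J\ge(1-\varepsilon)J(x_0)$.

*Proof.* Iterate the right side of (14), starting from zero. The iterates increase, and they are convex, even and homogeneous of degree two. Take $V$ from Proposition 1(a) with $\lambda<1$. The solution of (3) is bounded by a multiple of $|x|$, so a large multiple of $V^2$ bounds all iterates. They therefore converge uniformly on the unit sphere to a squared norm $J\ge|\cdot|^2$, which solves (14).

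The minimization in (14) is strongly convex, so its solution is continuous. Summing the inequalities $|x_t|^2+|u_t|^2+J(x_{t+1})\le J(x_t)$ proves (a).

For (b), let $B_i$ be a dense sequence in $\mathcal B$. Let $(A_y,i(y))$ maximize the right side of (14) at $y$, over $A\in\mathcal A$ and $i\le1+\sqrt{|y|}$. Homogeneity and uniform continuity give, uniformly in $u$,
$$J(y)-o(|y|^2)\le|y|^2+|u|^2+J(A_yy+B_{i(y)}u)\qquad\text{as }|y|\to\infty.$$

Take the plant and the solution of Proposition 4. Since $\sqrt J$ is a norm, substituting (8) changes this inequality by $O(1+|x_t|+|x_{t+1}|)$. So for each $\delta>0$ there is $r_\delta$, independent of the controller, such that $t<\tau$ and $|x_t|\ge r_\delta$ imply
$$J(x_t)\le|x_t|^2+|u_t|^2+J(x_{t+1})+\delta\big(|x_t|^2+|x_{t+1}|^2\big). \tag{15}$$
By (9), we may enlarge $r_\delta$ so that, in addition, $J(x_{t+1})\le\delta|x_t|^2$ when $t+1=\tau$.

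We may assume $\mathcal J<\infty$. Then there is a first time $N$ with $N=\tau$ or $|x_N|<r_\delta$. Summing (15) over $t<N$ gives
$$J(x_0)\le(1+3\delta)\mathcal J+\max_{|x|\le r_\delta}J(x).$$
Since $J(x_0)\ge|x_0|^2$, choosing $\delta$ small and then $r$ large proves (b). ∎

## V. Case study

In both examples, $\mathcal B=\{B\}$ with $m<n$, and $\mathcal A$ is the ball in (6). We use the bound
$$\Delta\Delta^\top\succeq L^2\Pi_B\quad\Longrightarrow\quad\rho\ge L. \tag{16}$$
To prove it, let $V$ be a norm. The maximum of $V_B$ on the unit sphere is attained at some $e\in\ker B^\top$. For $x\ne0$, both perturbations $\hat A=\pm Lex^\top/|x|$ are admissible. The triangle inequality gives
$$\mathcal TV(x)\ge LV_B(e)|x|\ge LV_B(x).$$
At a minimizer of $V$ over $e+\operatorname{range}B$ we have $V_B=V$, and (16) follows.

### A. An unmatched norm-bounded nonlinearity

Let $x=(z,v)\in\mathbb R^d\times\mathbb R^d$ and $h,L>0$, and consider
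$$z_{t+1}=hv_t+\Theta(x_t)x_t,\qquad v_{t+1}=u_t,\qquad\|\Theta(x)\|\le L.$$
Here $\Delta=\operatorname{col}(LI,0)$. The input $u=0$ and the norm $|z|+(1+h/L)|v|$ give $\rho\le L$. By (16), $\rho=L$.

The LMI of [1, Prop. 5] is feasible exactly when $L<1$. Indeed, in the notation used there, $P=\operatorname{diag}(\epsilon I,I)$ and $Y=0$ solve it for $L<1$ and large $\epsilon$. Conversely, any solution provides a common contracting norm, which forces $\rho<1$.

For $d=1$, a frozen pair is uncontrollable when the second entry of $\Theta$ equals $-h$. Thus $\rho_0=\sqrt{\max\{L^2-h^2,0\}}$. Theorems 1 and 2 give the following exact thresholds.

| Dimension | Every plant is geometrically stabilizable by a continuous controller if and only if |
|---|---|
| $d=1$ | $L<\sqrt{1+h^2}$ |
| $d\ge2$ | $L<1$ |

For $d=1$, the LMI is conservative by a factor that grows without bound in $h$. For $d\ge2$, it is exact against all continuous and convex controllers.

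### B. A controllable plant with no continuous stabilizer

Let $1\le m\le n-2$, and let $(A_0,B)$ be controllable. Take $\bar A=hA_0$ and $\Delta=2I$.

Along any sequence of matrices in $\mathcal A$, write $x_n=\Phi x_0+\mathcal C\mathbf u$, where $\mathbf u=\operatorname{col}(u_{n-1},\dots,u_0)$. Divide the block of $\mathcal C$ that contains $j$ state matrices by $h^j$. As $h\to\infty$, the result tends to $[B\ \ A_0B\ \cdots\ A_0^{n-1}B]$, uniformly over all sequences. Fix $h$ so large that $\mathcal C$ always has rank $n$. In particular, every frozen pair is controllable.

For any plant, evaluate $\Phi$ and $\mathcal C$ along the trajectory generated by $\mathbf u$ from $x_0$. The map $\mathbf u\mapsto-\mathcal C^\dagger\Phi x_0$ is continuous and bounded by a multiple of $|x_0|$. As in the classical argument of [24], it has a fixed point by Brouwer's theorem. So every state can be steered to the origin in $n$ steps, with inputs bounded by a multiple of $|x_0|$.

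On the other hand, (16) gives $\rho\ge2$. By Theorem 2, one of these plants is smooth and linear near the origin, and yet every continuous or convex controller leaves an unbounded solution on it. This already happens with three states and one input. The obstruction is therefore caused by the regularity of the controller, since a discontinuous controller achieves deadbeat regulation.

## VI. Conclusions

Under Assumption 1, gain scheduling is worst-case optimal among continuous controllers, although it ignores how the coefficients depend on the state. It determines the exact stabilizability threshold and the optimal decay rate, also among convex controllers. With a constant input matrix and one unactuated state, frozen stabilizability is the exact condition instead.

Two intermediate cases remain open. One is a single unmatched direction when $m\le n-2$. The other is $m=n-1$ with an input range that varies with the state. Continuous-time plants are not treated here.

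## Appendix

### A. Proof of Proposition 1

The operator $\mathcal T$ is monotone and positively homogeneous.

(a) Take a norm $V'$ with $\mathcal TV'\le\lambda'V'$ and $\lambda'<\lambda$. Choose a polyhedral norm $V$ with $V'\le V\le(1+\varepsilon)V'$, where $(1+\varepsilon)\lambda'<\lambda$. Then $\mathcal TV\le(1+\varepsilon)\lambda'V$, so (3) is strictly feasible for $x\ne0$.

Strict feasibility and strong convexity give a unique solution that is continuous for $x\ne0$. The solution is positively homogeneous in $x$. By compactness it is bounded by a multiple of $|x|$, and so it is also continuous at $x=0$.

(b) Suppose that seminorms $V_j$ converge to $V$ uniformly on the unit sphere. Then
$$\limsup_j\mathcal TV_j(x)\le\mathcal TV(x). \tag{17}$$
To see this, pass to a subsequence that attains the upper limit and whose near-maximizing pairs $(A_j,B_j)$ converge to some $(A,B)$. For each $u$, the upper limit is at most $\lim_j V_j(A_jx+B_ju)=V(Ax+Bu)$.

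Fix $\lambda\in(0,\rho)$ and define an increasing sequence of norms by
$$V_0:=|\cdot|,\qquad V_{j+1}:=\max\{|\cdot|,\ \lambda^{-1}\mathcal TV_j\}.$$
Let $M_j$ be the maximum of $V_j$ on the unit sphere. If $M_j$ were bounded, the $V_j$ would converge to a norm $V$ with $V_j\ge(1-o(1))V$. Then $(1-o(1))\mathcal TV\le\mathcal TV_j\le\lambda V$, which contradicts $\lambda<\rho$. Hence $M_j\to\infty$.

By the Arzelà–Ascoli theorem, a subsequence of $V_j/M_j$ converges to a seminorm $V^\lambda$ whose maximum on the unit sphere is one. Dividing $V_j\le\max\{|\cdot|,\lambda^{-1}\mathcal TV_j\}$ by $M_j$ and using (17) gives $\lambda V^\lambda\le\mathcal TV^\lambda$. Finally, let $\lambda\uparrow\rho$ along a sequence for which $V^\lambda$ converges, and apply (17) again. ∎

### B. Proof of Proposition 2

Suppose that the conclusion fails. We first move $Y$ off the circles, and then show that $w$ has degree zero.

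*Step 1.* Let $W$ be a component of $\{p\in\Omega:|\gamma_j(Y(p))|<1\}$. Then $Y(\bar W)\subseteq S_j$. Since $|w|\ge1$ on $\partial\Omega$, (7) gives $\bar W\subset\Omega$, and hence $|\gamma_j\circ Y|=1$ on $\partial W$. By our supposition, $\deg(\gamma_j\circ Y,W,0)=0$.

These components, over all $j$, are disjoint open sets covering the compact set $Z:=Y^{-1}(\bigcup_jC_j)$. So only finitely many of them meet $Z$, and each $Z\cap W$ is compact.

Enclose $Z\cap W$ in the interior of a compact connected smooth surface $\Sigma\subset W$. The map $\gamma_j\circ Y:\partial\Sigma\to\mathbb D\setminus\{0\}$ has total degree zero. By Fact 1, it extends to a map $\Sigma\to\mathbb D\setminus\{0\}$. On $\Sigma$, use this extension as the disc coordinate of $Y$ in $S_j$, and keep the angular coordinate. After these finitely many changes, $Y$ misses every $C_j$ and is unchanged on $\partial\Omega$.

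*Step 2.* Approximate $Y$ by a map that is smooth near $\bar\Omega$. By Sard's theorem, after adding a small constant to $w$, zero is a regular value of $w_1$, of $w_2$ and of $w$. If these changes are small, then $Y$ still misses the circles, $|w|>3/4$ on $\partial\Omega$, and the degree of $w$ is unchanged.

Let $D_j$ be the closed flat disc bounded by $C_j$, and define subsets of $\bar\Omega$ by
$$K_1:=Y^{-1}\Big(\bigcup_{j\text{ even}}D_j\Big),\qquad K_2:=Y^{-1}\Big(\bigcup_{j\text{ odd}}D_j\Big).$$
Each $K_l$ is compact and lies in $\Omega$. It is relatively open in $\{w_l=0\}$, because $Y$ misses the rims of the discs. So $K_l$ is a finite union of smooth closed curves, which we orient as level curves of $w_l$.

For a set $K$, let $\nu(K)$ be the sum of $\operatorname{sign}\det Dw$ over the zeros of $w$ in $K$. Along a closed curve of $K_1$, the function $w_2$ crosses zero upward as often as downward. Thus $\nu(K_1)=0$, and likewise $\nu(K_2)=0$.

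The number $\nu(K_1\cap K_2)$ is the algebraic intersection number of $K_1$ and $K_2$. It vanishes because these are closed curves in the plane.

The discs $D_j$ cover the axis $w=0$, so every zero of $w$ lies in $K_1\cup K_2$. Therefore
$$\deg(w,\Omega,0)=\nu(K_1)+\nu(K_2)-\nu(K_1\cap K_2)=0.$$
This contradicts the assumption that $w$ covers $\mathbb D$. ∎

### C. Proof of Proposition 3

*Splitting a gate.* Let $(T,g)$ be a gate, and let $s(x):=2\sqrt n\,x(l)$ for one coordinate $x(l)$. Define
$$g_j:=\gamma_j\circ(g,s),\qquad T_j:=\{x\in T:\ |g_j(x)|\le1\},\qquad j\in\mathbb Z.$$
The sets $T_j$ are disjoint. By (7), they are locally finite, and $x(l)$ varies by at most $1/\sqrt n$ on each of them. By Proposition 2, a patch that passes $(T,g)$ passes some $(T_j,g_j)$.

Repeat this for $l=1,\dots,n$. The gate is then replaced by a locally finite family of disjoint compact gates inside $T$, each of diameter at most one. Every patch that passes the original gate passes one of them.

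*Stage $i$.* Suppose that the earlier stages have produced a locally finite family of disjoint compact gates, each of diameter at most one. Let $\Lambda:=4\mathbb Z^2$. Every point of the plane is within distance $3$ of any translate of $\Lambda$.

For each earlier set $T$, choose a point $y_T\in T$ and a vector $b_T$ with
$$|b_T|\le3,\qquad\pi_iy_T+b_T\in(2,2)+\Lambda.$$
Take smooth cutoffs $\chi_T:\mathbb R^n\to[0,1]$, equal to one on $T$, with disjoint and locally finite supports. Put
$$\tilde\pi(x):=\pi_ix+\sum_T\chi_T(x)\,b_T.$$
Then $|\tilde\pi(x)-\pi_ix|\le3$ everywhere. On each earlier set $T$, the distance from $\tilde\pi(x)$ to $\Lambda$ is at least $2\sqrt2-1>1$.

It follows that the gates
$$\big(\{x:\ |\tilde\pi(x)-q|\le1\},\ \tilde\pi-q\big),\qquad q\in\Lambda,$$
are locally finite, disjoint from one another and disjoint from all earlier gates.

Suppose that $\pi_iX$ covers a disc of radius $7$, and choose $q\in\Lambda$ within distance $3$ of its center. By (P1), the patch $\tilde\pi\circ X-q$ covers $\mathbb D$. By (P2), $X$ passes the corresponding gate.

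Split these new gates as above, and keep only the pieces that meet $\{|x|\ge R+i\}$. If also $|X|\ge R+i$, then any piece that $X$ passes is kept. This proves (b) for the index $i$.

The pieces kept at stage $i$ lie in $\{|x|\ge R+i-1\}$. So the union of all stages is locally finite and lies in $\{|x|\ge R\}$, which proves (a). ∎
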